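# Combining Model-based Control and ML Advice by Splitting the Disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine-learned controller is usually validated in a simulator, and a very small model mismatch can make it fail when deployed. Mixing its actions with those of a model-based controller preserves stability but need not restore the lost performance. We show that the performance can be restored by dividing the *disturbance* between the two controllers. We assume a simulator with Gaussian noise of level $\sigma$, observed disturbances, and a model-based tracking controller with $\ell_2$ gain $\gamma$. The deployed system adds an unknown mismatch $d$, which may depend arbitrarily on the past. For any black-box controller and any bounded score, our algorithm uses polynomially many rollouts to build a virtual run on which the black box keeps its expected simulated score, up to a prescribed error. With high probability, the real trajectory stays within total distance $(1+\eta)\gamma\|d\|+O(\gamma\sigma\sqrt{\log(nT)/\eta})$ of that run. Here $T$ is the horizon, $n$ is the noise dimension, and $\eta\in(0,1]$ is arbitrary. The plant may be nonlinear, and the black box need not be continuous or stable. For linear time-invariant plants with state feedback, the infimum of the achievable coefficients of $\|d\|$ is exactly the optimal $H_\infty$ gain. We extend the upper bound to linear plants with output feedback and, at a square-root rate, to mismatch that anticipates the noise.

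**Keywords:** Learning-augmented control, black-box policy, model mismatch, robust control

## 1. Introduction

Machine-learned controllers can solve tasks for which no good model-based design is known. The evidence that they work is typically statistical: they succeed on random runs of a simulator. Model-based controllers come with a different guarantee, such as an $H_\infty$ gain, which limits the effect of every modeling error. Learning-augmented control seeks a controller with the performance of the first kind and the robustness of the second.

Shen, Wierman and Qu (2024) approach this goal through Disturbance Response Control (DRC). Both controllers are written as functions of the past disturbances, and their actions are mixed with an adaptive weight. The result is stable, and its regret is bounded by that of the black box plus a penalty for the black box's stability violations. Under an $\epsilon$-Lipschitz model mismatch, their bound gains further terms, including $O(\epsilon T)$.

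A guarantee of this kind is only as good as the black box's behavior *after deployment*, about which simulation says little. A drift of size $\epsilon$ per step makes the real disturbances statistically distinguishable from the simulated ones after about $\sigma^2/\epsilon^2$ steps. From then on, a black box may behave arbitrarily without contradicting any simulated test, and mixing its actions cannot recover the task. We therefore ask: *Can an arbitrary black box that works on average in simulation be given the worst-case robustness of the model-based controller?*

**Contributions.** We answer this question positively for simulators with Gaussian noise and plants that admit a tracking controller. Our algorithm, Disturbance Splitting Control (DSC), writes each observed disturbance as $w_t=v_t+(w_t-v_t)$. The black box runs inside its simulator with noise $v_t$, and the model-based controller rejects the remainder.

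An oracle that knew the mismatch would choose $v=w-d$. The black box would then behave as in simulation, and the tracking error would be at most $\gamma\|d\|$. The mismatch cannot in general be separated from the noise, but DSC nearly matches this oracle.

- **Transfer (Theorem 5).** Suppose the mismatch depends only on the past. DSC preserves the expected simulated score up to a prescribed error. With high probability, its remainder on every time window $I$ is at most $(1+\eta)\|d\|_I$ plus a term of order $\sigma\sqrt{\log(nT)/\eta}$. It needs no bound on $d$, and its number of rollouts is polynomial and independent of $d$. The black box thereby inherits the small-gain margin of the model-based controller, up to the factor $1+\eta$ (Corollary 6).
- **Optimality (Theorem 7, Proposition 8).** On stabilizable linear time-invariant (LTI) plants, no causal controller achieves, for all mismatches and long horizons, a coefficient below the optimal $H_\infty$ gain. Splitting rules with such a guarantee need $\Omega(nT)$ rollouts.
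- **Extensions (Theorems 9–11).** For linear plants, the whole-horizon bound holds under output feedback. We also treat a wrong noise law. If a mismatch of known relative size $\epsilon$ can anticipate the noise, the remainder per noise coordinate is of order $\sigma\sqrt\epsilon$ over long horizons, and no causal splitting rule does better.

Our benchmark is the black box's *simulated* performance. If the black box happens to do better on the real plant, we do not claim that additional gain.

**Related Work.**

*Combining controllers.* Li et al. (2022) and Shen et al. (2024) mix actions. Li et al. (2023) and Nakamura et al. (2026) switch among controllers and compete with incrementally stable ones. Xu (2026) obtains optimal regret against arbitrary policies on a known linear system by tracking their simulated trajectories. These works compare with what the given controllers do under the realized disturbances, so they do not repair a controller that the mismatch has broken.

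*Robustness certificates.* Policy smoothing (Kumar et al., 2022) applies to arbitrary policies. It turns a nominal success probability $p$ into the certificate $\Phi(\Phi^{-1}(p)-\|d\|/\sigma)$, where $\Phi$ is the normal distribution function. This is tight for that method, and it vanishes as $\|d\|/\sigma$ grows. Our guarantee bounds the distance to a successful run, and it remains informative when $\|d\|$ grows like $\sqrt T$.

*Tracking a nominal system.* This architecture is classical (Mayne et al., 2005; Girard and Pappas, 2009). Gandhi et al. (2021) use rollouts to select a nominal state. Van Huijgevoort and Haesaert (2022) couple the noises of two models, at a probability loss in each step. Yu and Ho (2020) divide disturbances by magnitude among linear responses. Our contribution is the splitting rule and its guarantee for arbitrary black boxes.

*Computational concentration of measure.* The closest technique is that of Etesami et al. (2020), who move a random input into a given set online. We borrow their coordinatewise rollouts and their use of a logarithmic potential. Beigi et al. (2025) obtain a dimension-free Gaussian version. Those guarantees concern inputs drawn from the nominal law, whereas our inputs can be exponentially unlikely under it. Our one-step inequality is a weighted form of the argument of Maurey (1991).

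## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

Consider the system

$$x_{t+1}=f_t(x_t,u_t,w_t),\qquad t=0,\dots,T-1,\tag{1}$$

with known $f_t$, fixed $x_0$, and $w_t\in\mathbb R^n$. The disturbance $w_t$ is observed after step $t$, as it is whenever the state is measured and $w_t$ enters additively. Write $z_t=(x_t,u_t)$, $z=(z_0,\dots,z_T)$ and $N=nT$. Norms are Euclidean, and $\|w\|_I^2=\sum_{t\in I}\|w_t\|^2$ for a window $I$ of consecutive times. All maps are measurable.

The black box $g_{\rm ml}$ is any causal controller. We allow an exogenous *context* $\zeta_t$, revealed at the start of step $t$, which may contain targets, forecasts or the black box's random bits. The dynamics and controllers may depend on the contexts revealed so far. Contexts have the same law in simulation and deployment, and their continuation can be sampled.

**Definition 1** *In **simulation**, $w_t=\sigma\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,I_n)$ vectors, independent of the contexts. A **score** is any function $F$ of the trajectory and contexts with values in $[0,1]$. Its mean under $g_{\rm ml}$ in simulation is denoted $V$. A **rollout** runs the simulator and the black box on a chosen noise sequence, with a sampled continuation of the contexts, and evaluates $F$.*

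For example, $F$ may be a normalized cost or the indicator that a task was completed safely.

**Definition 2** *A disturbance process is **admissible** if each $w_t$ is a function of the contexts and the algorithm's random draws so far, and of external randomness independent of all contexts and draws. It has **predictable mismatch** if*

$$w_t=\sigma\xi_t+d_t,\tag{2}$$

*where $d_t$ is a function of $\xi_0,\dots,\xi_{t-1}$ and of the contexts and draws so far.*

Predictable mismatch includes an unknown residual $d_t=r_t(x_t,u_t)$, unmodeled dynamics with memory, and an adaptive adversary.

**Assumption 3** *The model-based controller $u_t=g_{\rm mb}(x_t,\tilde z_t)$ tracks trajectories in the following sense, for some $\kappa,\gamma>0$ and $\rho\in(0,1)$. Let $\tilde z$ be any trajectory of (1) under a disturbance $v$, and let $z$ be generated by $g_{\rm mb}$ from time $t_0$ under a disturbance $w$. Then*

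$$\|z_t-\tilde z_t\|\le\kappa\rho^{t-t_0}\|x_{t_0}-\tilde x_{t_0}\|+\kappa\sum_{k=t_0}^{t-1}\rho^{t-1-k}\|w_k-v_k\|.\tag{3}$$

*If $t_0=0$ and $x_0=\tilde x_0$, then also $\|z-\tilde z\|\le\gamma\|w-v\|$.*

By (3), one may always take $\gamma=\kappa/(1-\rho)$. For $x_{t+1}=Ax_t+Bu_t+w_t$, the law $u_t=\tilde u_t+K(x_t-\tilde x_t)$ qualifies for every stabilizing $K$, and $\gamma$ is its $H_\infty$ gain from $w$ to $z$. The matrix $A$ need not be stable. Contraction metrics are a standard tool for designing nonlinear tracking laws (Manchester and Slotine, 2018).

### 2.2. Mixing Actions versus Splitting Disturbances

For a linear plant, write the controllers in DRC form as causal maps $\mathcal G_{\rm ml},\mathcal G_{\rm mb}$ from disturbances to actions (Simchowitz et al., 2020). The two kinds of combination are

$$u=\lambda\,\mathcal G_{\rm ml}(w)+(1-\lambda)\,\mathcal G_{\rm mb}(w)\qquad\text{and}\qquad u=\mathcal G_{\rm ml}(v)+\mathcal G_{\rm mb}(w-v).$$

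We call a possibly randomized map $w\mapsto v$ a *splitting rule*. The *virtual trajectory* $\tilde z$ is the black box's trajectory under $v$.

**Example 4** Let $x_{t+1}=w_t$, $x_0=0$ and $\sigma=1$, with stage cost $\min\{|u_t-x_t|,1\}$ and $\mathcal G_{\rm mb}=0$. The black box plays $u_t=x_t$ until $x_1+\dots+x_t$ first exceeds $\sqrt{2T\ln T}$, and plays $0$ from then on. In simulation this happens with probability at most $1/T$, so the expected total cost is at most $1$.

With $d_t=T^{-1/4}$, the threshold is crossed after $o(T)$ steps with high probability. Both controllers then output zero, so every choice of weights $\lambda_t$ costs $\Omega(T)$. Running the black box on independent fresh noise also costs $\Omega(T)$. By Corollary 6(b), DSC costs $O(T^{3/4})$.

## 3. Main Results

We describe the algorithm in Section 3.1, state its guarantees in Section 3.2, and give lower bounds in Section 3.3. The proofs are in Appendix A.

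### 3.1. Proposed Algorithm

Fix a score tolerance $\alpha\in(0,1/2]$ and a gain tolerance $\eta\in(0,1]$. Set

$$\tau=\frac{\alpha}{4N},\qquad b=\sqrt{2\ln\frac2\tau},\qquad J=\Big\lceil\frac{16\,bN\ln(2/\alpha)}{\alpha^2}\Big\rceil,\qquad M=\Big\lceil\frac{2}{\tau^2}\ln\frac{4J}{\tau}\Big\rceil.$$

Let $\mu$ be the standard normal law conditioned on $[-b,b]$. The discarded mass is at most $\tau$. Divide $[-b,b]$ into $J$ equal cells $Q_j$, and let $p_j=\mu(Q_j)$.

> **Algorithm 1: Disturbance Splitting Control (DSC)**
>
> Set $S\leftarrow\tau$ and $\tilde x_0\leftarrow x_0$. For $t=0,\dots,T$:
>
> 1. Query $g_{\rm ml}$ on the virtual history to get $\tilde u_t$. Apply $u_t=g_{\rm mb}(x_t,\tilde z_t)$. Stop if $t=T$.
> 2. Observe $w_t$. For each coordinate $k=1,\dots,n$:
>    - For each $j$, draw $y_j$ from $\mu$ conditioned on $Q_j$. Let $\hat h_j$ be the mean score of $M$ independent rollouts. These keep the entries of $v$ already chosen, set $v_{t,k}=\sigma y_j$, and draw the later entries of $v/\sigma$ independently from $\mu$.
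>    - Compute the advantages $a_j=\hat h_j-\sum_l p_l\hat h_l$.
>    - Among the $j$ with $S+a_j>0$, choose the first minimizer $j^*$ of
>    $$\tfrac12\operatorname{dist}(w_{t,k}/\sigma,\,Q_j)^2-(1+1/\eta)\ln(S+a_j).\tag{4}$$
>    - Set $v_{t,k}\leftarrow\sigma y_{j^*}$ and $S\leftarrow S+a_{j^*}+\tau$.
> 3. Set $\tilde x_{t+1}\leftarrow f_t(\tilde x_t,\tilde u_t,v_t)$.

The slack $S$ records how much expected score the virtual run can still afford to lose. When the slack is large compared with the advantages, (4) selects a cell near the observed disturbance. When it is small, the barrier moves the virtual noise away from values on which the black box does badly. A feasible cell always exists, because $\sum_jp_ja_j=0$.

The deposit $\tau$ costs only $\alpha/4$ in total, and it keeps $S$ in $[\tau,2N]$ for every input. Hence $\ln S$ changes by only $O(\ln(N/\alpha))$ over any window, however unlikely the input is in simulation. This is why polynomial accuracy suffices for mismatch of any size.

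### 3.2. Performance, Robustness and Stability Guarantees

For $\delta\in(0,1)$, define

$$\ell=\ln\frac{16N^4}{\alpha\delta},\qquad\beta=4\sigma\sqrt{\ell/\eta}.$$

The algorithm does not depend on $\delta$.

**Theorem 5** *Under Assumption 3, for every black box and every score, DSC uses $NJM=\tilde O(N^4/\alpha^4)$ rollouts and has the following properties.*

*(a) **Performance.** For every admissible disturbance process, $\mathbb E F(\tilde z)\ge V-\alpha$. If there are no contexts, then also $F(\tilde z)\ge V-\alpha$ with probability at least $1-\alpha$.*

*(b) **Robustness.** For every predictable mismatch, with probability at least $1-\delta$, all windows $I$ satisfy*

$$\|w-v\|_I\le(1+\eta)\|d\|_I+\beta.\tag{5}$$

*On this event,*

$$\|z-\tilde z\|\le\gamma\big((1+\eta)\|d\|+\beta\big),\qquad\|z_t-\tilde z_t\|\le\kappa\sum_{k<t}\rho^{t-1-k}\big((1+\eta)\|d_k\|+\beta\big).\tag{6}$$

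*(c) **Stability.** Suppose the black box's trajectories satisfy $\|\tilde z_t\|\le R$ whenever all noise entries lie in $[-\sigma b,\sigma b]$. Then for every disturbance sequence with $\|w_t\|\le W$, surely*

$$\|z_t\|\le R+\frac{\kappa}{1-\rho}\big(W+\sigma b\sqrt n\big).$$

The hypothesis in (c) can be enforced when $\|f_t(z_t,w_t)\|\le\kappa_f(\|z_t\|+\|w_t\|)$. Choose $R_0\ge\|x_0\|$, and modify the black box so that it hands over permanently to $g_{\rm mb}(\cdot,0)$ the first time $\|\tilde z_t\|$ would exceed $R_0$. The state at that time has norm at most $\max\{R_0,\kappa_f(R_0+\sigma b\sqrt n)\}$. Applying (3) to the zero trajectory then gives $R=O(R_0+\sigma b\sqrt n)$. Simulated runs that stay within $R_0$ are unchanged.

**Corollary 6** *Suppose Assumption 3 holds and the mismatch is predictable.*

*(a) **Specifications.** Suppose there are no contexts, and the simulated trajectory lies in a set $\mathcal S$ with probability greater than $\alpha$. With $F=\mathbf 1_{\mathcal S}$, with probability at least $1-\alpha-\delta$,*

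$$\operatorname{dist}(z,\mathcal S)\le\gamma\big((1+\eta)\|d\|+\beta\big).$$

*(b) **Costs.** Let $\mathsf{Cost}(z)=\sum_tc_t(z_t)$, where the $c_t$ are known, nonnegative and $G$-Lipschitz. Suppose the black box's cost is at most $\bar C$, with $\bar C\ge2$, whenever all noise entries lie in $[-\sigma b,\sigma b]$. With $F=1-\min\{\mathsf{Cost}/\bar C,1\}$ and $\alpha=1/\bar C$,*

$$\mathbb E\,\mathsf{Cost}(z)\le\mathbb E_{\rm sim}\mathsf{Cost}(g_{\rm ml})+1+G\gamma\sqrt{T+1}\,\Big((1+\eta)\,\mathbb E\|d\|+O\big(\sigma\sqrt{\ln(N\bar C)/\eta}\big)\Big).$$

*(c) **Robustness margin.** Suppose $\|d\|\le\epsilon\|z\|$ and $\lambda:=(1+\eta)\gamma\epsilon<1$. With probability at least $1-\delta$,*

$$\|z-\tilde z\|\le\frac{\lambda\|\tilde z\|+\gamma\beta}{1-\lambda}.$$

Part (a) places no structure on the specification, and part (b) needs no convexity. Part (c) covers every $\epsilon<1/\gamma$ once $\eta$ is small enough. This is the range that the small-gain theorem certifies for the model-based controller alone. No gain or Lipschitz constant of the black box appears.

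### 3.3. Optimality

**Theorem 7** *(a) Let $x_{t+1}=Ax_t+Bu_t+w_t$ be stabilizable, with $x_0=0$. Let $\gamma^*$ be the infimum, over stabilizing $K$, of the $H_\infty$ gain from $w$ to $z$. Fix $0\le\gamma'<\gamma^*$. For all large $T$, every bounded set $\mathcal S$, every constant $\beta'$ and every causal randomized controller, some predictable mismatch gives*

$$\mathbb P\big(\operatorname{dist}(z,\mathcal S)\le\gamma'\|d\|+\beta'\big)\le1/10.$$

*(b) For the scalar plant $x_{t+1}=w_t$, where $\gamma^*=1$, there is a specification $\mathcal S$ of simulated probability $1/2$ with the following property. For every $D\ge0$, some deterministic $d$ with $\|d\|=D$ forces $\operatorname{dist}(z,\mathcal S)\ge D+\sigma\Xi$ under every controller, where $\Xi$ is standard normal.*

Corollary 6(a) attains every coefficient above $\gamma^*$. Thus, on every stabilizable LTI plant, an arbitrary black box can be transferred with the same limiting gain as the optimal robust controller. The mismatch used in Theorem 7(a) is large. Part (b) shows that, in general, the coefficient cannot be improved at any scale and an additive term is needed.

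**Proposition 8** *Let $x_{t+1}=w_t$, $\sigma=1$ and $\sqrt{17/N}\le\epsilon\le1/24$. Consider a splitting rule, even a noncausal one, that accesses $F$ through at most $q$ evaluations. Suppose that for every indicator $F$ of a half-space through the origin and every $d\in\{\pm\epsilon\}^N$, it achieves $F(\tilde z)=1$ and $\|w-v\|\le3\|d\|$ with probability at least $1/4$. Then $q\ge N/1152-1$.*

## 4. Beyond State Feedback and Predictable Mismatch

We now relax the observation and disturbance models. The proofs are in Appendix B.

**Output feedback.** Consider a linear plant with known matrices and known $x_0$:

$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad y_t=C_tx_t+D_tw_t,\qquad t=0,\dots,T-1.\tag{7}$$

Only $y_t$ is measured, and both controllers are causal functions of the measurements. The mismatch can now include sensor errors. The score may depend on the whole trajectory $z=(x_{0:T},u_{0:T-1})$, including the hidden states.

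**Theorem 9** *Let $g_{\rm mb}$ be any output-feedback controller for (7) whose closed loop from the zero state has $\ell_2$ gain at most $\gamma$ from $w$ to $z$. There is an output-feedback version of DSC, using at most $NJM$ rollouts, with the following property. For every predictable mismatch, there is a random trajectory $\tilde z$ of the black box that satisfies the conclusions of Theorem 5(a) and, with probability at least $1-\delta$,*

$$\|z-\tilde z\|\le\gamma\big((1+\eta)\|d\|+\beta\big).$$

**A wrong noise law.** The real disturbance need not have the form (2). We return to system (1) under Assumption 3, so that a bound on $\|w-v\|$ gives a bound on $\|z-\tilde z\|$.

**Theorem 10** *Suppose $w$ is admissible and $w_t$ has conditional density $\pi_t$ given the earlier disturbances and the contexts and draws so far. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$, and let $\Lambda=\sum_t\ln(\pi_t(w_t)/\varphi_\sigma(w_t))$. With probability at least $1-\delta$, DSC satisfies*

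$$\|w-v\|\le\sigma\sqrt{2(1+\eta)\max\{\Lambda,0\}}+\beta.$$

**Anticipating mismatch.** Finally, let $d_t$ in (2) depend on the entire sequence $\xi$, including its future, while $w$ remains admissible.

**Theorem 11** *(a) Suppose $\|d\|\le\epsilon\sigma\sqrt N$ for a known $\epsilon\in(0,1/2]$. Run DSC with $\eta=1$, replacing $w_t$ in (4) by $\sqrt{1-\epsilon}\,w_t+\sigma\sqrt\epsilon\,\nu_t$, where the $\nu_t$ are fresh standard Gaussian vectors. Then the conclusions of Theorem 5(a) hold and, with probability at least $1-2\delta$,*

$$\|w-v\|\le4\sigma\sqrt{\epsilon N}+6\sigma\sqrt\ell.$$

*(b) Let $x_{t+1}=w_t$ be scalar, $0<\epsilon\le10^{-6}$, and $T\ge1800/\epsilon$ be even. There are a $\{0,1\}$-valued score with $V=1/2$ and an anticipating mismatch with $|d_t|\le\epsilon\sigma$ such that every causal splitting rule has*

$$\mathbb P\big(F(\tilde z)=1\text{ and }\|w-v\|\le\sigma\sqrt{\epsilon T}/15\big)\le1/10.$$

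Part (b) allows unlimited computation. It shows that the linear rate in (5) cannot be extended to anticipating mismatch.

## 5. Concluding Remarks

Given a Gaussian simulator and a tracking controller, average-case success of a black box can be converted into a guarantee against every predictable mismatch, with nearly the gain of the tracking controller. The conversion changes what the black box observes and requires no retraining.

The number of rollouts is polynomial but too large for direct use, and we report no experiments. The proof of (5) holds for any estimates $\hat h_j\in[0,1]$ that depend only on the virtual history, the contexts and the algorithm's draws. A learned critic could therefore replace the rollouts, with its errors affecting only the score. Open problems include closing the gap between $\Omega(N)$ and $\tilde O(N^4)$ rollouts, and treating nonlinear output feedback.

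## Appendix A. Proofs for Section 3

Rescale the disturbance so that $\sigma=1$. Number the scalar steps of DSC by $i=1,\dots,N$. At step $i$, write $w^i$ for the input, $v^i$ for the output, $a^i$ for the chosen advantage, and $\chi_i$ for the distance from $w^i$ to the chosen cell. Let $S_i$ be the slack after the step, with $S_0=\tau$.

The cell width $\Delta=2b/J$ satisfies

$$\Delta\le\frac{\alpha^2}{8N\ln(2/\alpha)},\qquad p_j\le\frac{\Delta}{\sqrt{2\pi}(1-\tau)}\le\Delta,\qquad\Delta\sqrt N\le1.$$

Since $S_{i-1}+a^i>0$ and $|a^i|\le1$, every run satisfies

$$\tau\le S_i\le2N,\qquad\sum_{i=1}^Na^i=S_N-S_0-N\tau\ge-\alpha/4.\tag{8}$$

Let $\omega$ collect all contexts and all random numbers of the algorithm. For fixed $\omega$, the quantities $S_{i-1},y_j,a_j$ at step $i$ are functions of $w^1,\dots,w^{i-1}$ alone. Put $s=\eta/(1+\eta)$, and let $\varphi$ be the standard normal density.

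### A.1. Two Lemmas

Define

$$Z_i=\exp\Big(\frac{\chi_i^2}{2(1+\eta)}\Big)\Big(\frac{(1-\tau)S_{i-1}}{S_i}\Big)^{1/\eta}.$$

**Lemma 12** *For fixed $\omega$ and $w^1,\dots,w^{i-1}$, we have $\int Z_i\,\varphi(w^i)\,dw^i\le1$.*

*Proof.* Let $\psi(y)=\max\{S_{i-1}+a_j,0\}$ for $y\in Q_j$, and let $\psi=0$ outside $[-b,b]$. Since $\sum_jp_ja_j=0$,

$$\int\psi\varphi\ge(1-\tau)S_{i-1}.$$

Let $m(w)$ be the minimum of (4) at input $w$. Whenever $\psi(y)>0$,

$$m(w)\le\tfrac12(w-y)^2-s^{-1}\ln\psi(y).$$

Set $H_1=e^{(1-s)m}\varphi$ and $H_2=\psi\varphi$. For all $w,y$,

$$H_1(w)^sH_2(y)^{1-s}\le e^{s(1-s)(w-y)^2/2}\varphi(w)^s\varphi(y)^{1-s}=\varphi(sw+(1-s)y).$$

The Prékopa–Leindler inequality (see Gardner, 2002) states that such a pointwise bound for nonnegative measurable functions implies $(\int H_1)^s(\int H_2)^{1-s}\le\int\varphi=1$. As $(1-s)/s=1/\eta$, we obtain

$$\int H_1\le\big((1-\tau)S_{i-1}\big)^{-1/\eta}.$$

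Finally,

$$e^{(1-s)m(w^i)}=e^{\chi_i^2/(2(1+\eta))}(S_{i-1}+a^i)^{-1/\eta}\ge e^{\chi_i^2/(2(1+\eta))}S_i^{-1/\eta}.$$

Combining the last two displays proves the claim. ∎

For a window $I$, let $Z_I$ be the product of the $Z_i$ over its scalar steps. The slack ratios telescope. By (8), the ratio of two slacks is at most $8N^2/\alpha$. Also $(1-\tau)^{-N}\le2$. Hence

$$\|\chi\|_I^2\le2(1+\eta)\Big(\ln Z_I+\frac1\eta\ln\frac{16N^2}{\alpha}\Big),\qquad\|w-v\|_I\le\|\chi\|_I+1,\tag{9}$$

where the second bound uses $|w^i-v^i|\le\chi_i+\Delta$.

**Lemma 13** *Let $(\mathcal F_t)$ be a filtration and $I$ a window starting at $t_0$. For $t\in I$, let $\nu_t$ be standard Gaussian, independent of $\mathcal F_t$ and $\mathcal F_{t+1}$-measurable. Let $D_t$ be an $\mathcal F_t$-measurable vector. Let $Y(\cdot)\ge0$ be an $\mathcal F_{t_0}$-measurable random function with $\mathbb EY(\nu_I)\le1$. Then, with probability at least $1-\delta'$,*

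$$\ln Y\big((\nu+D)_I\big)\le\frac{1+\eta}2\|D\|_I^2+\frac{1+\eta}{\eta}\ln\frac1{\delta'}.$$

*Proof.* For $c\in\mathbb R$, let

$$L_c=\exp\sum_{t\in I}\big(c\langle D_t,\nu_t\rangle-\tfrac12c^2\|D_t\|^2\big).$$

Successive conditioning gives $\mathbb E[L_c\mid\mathcal F_{t_0}]=1$. Under the measure with density $L_{-1}$, the law on $\mathcal F_{t_0}$ is unchanged, and $\nu_t+D_t$ is standard Gaussian conditionally on $\mathcal F_t$. Writing $Y=Y((\nu+D)_I)$, we therefore have $\mathbb E[YL_{-1}]\le1$.

Since $(1-s)\eta=s$,

$$Y^se^{-\eta\|D\|_I^2/2}=(YL_{-1})^sL_\eta^{1-s}.$$

The right side has expectation at most one by Hölder's inequality. Apply Markov's inequality, take logarithms and divide by $s$. ∎

### A.2. Proof of Theorem 5

**Part (a).** Let $V_\mu$ be the mean score when all noise entries are drawn from $\mu$. This noise law is within total variation $N\tau$ of the Gaussian law, so $V_\mu\ge V-\alpha/4$.

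At step $i$, let $h_i(y)$ be the exact mean score of a rollout with $v^i=y$, and let $\bar h_i=\int h_i\,d\mu$. Follow the mean rollout score as contexts are revealed and entries of $v$ are fixed. It starts at $V_\mu$ and ends at $F(\tilde z)$, so

$$F(\tilde z)=V_\mu+\sum_i\big(h_i(v^i)-\bar h_i\big)+X_0.$$

Here $X_0$ is the sum of the changes caused by revealing contexts. By admissibility $\mathbb EX_0=0$, and $X_0=0$ if there are no contexts.

Define

$$e_i=\max_j|\hat h_j-h_i(y_j)|,\qquad X_i=\sum_jp_jh_i(y_j)-\bar h_i.$$

By the definition of the advantage, $h_i(v^i)-\bar h_i\ge a^i-2e_i+X_i$. With (8), this gives

$$F(\tilde z)\ge V-\frac\alpha2-2\sum_{i=1}^Ne_i+\sum_{i=1}^NX_i+X_0.\tag{10}$$

The draws at step $i$ are fresh. Hoeffding's inequality gives

$$\mathbb P(e_i>\tau/2)\le2Je^{-M\tau^2/2}\le\tau/2,$$

and hence $\mathbb Ee_i\le\tau$. Also $\mathbb EX_i=0$. Taking expectations in (10) proves the first claim.

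For the second claim, all $e_i$ are at most $\tau/2$ except with probability $\alpha/8$. The sum $\sum_{i\ge1}X_i$ consists of $NJ$ martingale differences, one for each candidate $y_j$, with conditional ranges of lengths at most $p_j$. The squared lengths sum to at most $N\Delta$. The Azuma–Hoeffding inequality gives

$$\mathbb P\Big(\sum_{i\ge1}X_i<-\alpha/4\Big)\le e^{-\alpha^2/(8N\Delta)}\le\alpha/2.$$

Outside these two exceptional events, (10) gives $F(\tilde z)\ge V-\alpha$.

**Part (b).** Let $\mathcal F_t$ be generated by $\omega$ and $\xi_0,\dots,\xi_{t-1}$. Fix a window $I$, and regard $Z_I$ as a function of the inputs in $I$. By Lemma 12, applied from the last coordinate backwards, its standard Gaussian integral is at most one.

Apply Lemma 13 with $\nu=\xi$, $D=d$ and $\delta'=\delta/N^2$. Substituting in (9) and using $\eta\le1$ gives, with probability at least $1-\delta/N^2$,

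$$\|\chi\|_I^2\le(1+\eta)^2\|d\|_I^2+8\ell/\eta.\tag{11}$$

There are at most $T^2\le N^2$ windows, and $\sqrt{8\ell/\eta}+1\le4\sqrt{\ell/\eta}$. A union bound proves (5). Applying (5) to the whole horizon and to single times, and then using Assumption 3, proves (6).

**Part (c).** Every entry of $v$ lies in $[-b,b]$. Thus $\|\tilde z_t\|\le R$ and $\|w_t-v_t\|\le W+b\sqrt n$. Now apply (3). ∎

### A.3. Proof of Corollary 6

For (a), an indicator that is at least $V-\alpha>0$ equals one. Combine this with (6).

For (b), the virtual cost is at most $\bar C$, so Theorem 5(a) gives $\mathbb E\,\mathsf{Cost}(\tilde z)\le\mathbb E_{\rm sim}\mathsf{Cost}(g_{\rm ml})+1$. By Cauchy–Schwarz,

$$\mathsf{Cost}(z)-\mathsf{Cost}(\tilde z)\le G\sqrt{T+1}\,\|z-\tilde z\|.$$

The bound (6) holds for every $\delta$ with the same algorithm. Integrating its tail proves the claim.

For (c), substitute $\|d\|\le\epsilon(\|\tilde z\|+\|z-\tilde z\|)$ in (6) and rearrange. ∎

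### A.4. Proof of Theorem 7

**Part (a).** We use the standard dynamic game for $H_\infty$ control (Başar and Bernhard, 1995). Choose $\theta\in(\gamma',\gamma^*)$. Set $U_0(x)=\|x\|^2$ and

$$U_{k+1}(x)=\min_u\max_d\big\{\|x\|^2+\|u\|^2-\theta^2\|d\|^2+U_k(Ax+Bu+d)\big\}.$$

As long as $U_k(x)=x^\top P_kx$ with $P_k\prec\theta^2I$, the function $U_{k+1}$ is quadratic and has a linear minimizer $u=K_kx$. Moreover $P_{k+1}\succeq P_k$, because $U_1\ge U_0$ and the recursion is monotone.

Suppose $P_k\prec\theta^2I$ for every $k$. Then $U_k$ converges to a quadratic form $U$. Since $\|K_kx\|^2\le U_{k+1}(x)$, the matrices $K_k$ have a limit point $K$. For all $x,d$,

$$\|x\|^2+\|Kx\|^2-\theta^2\|d\|^2+U((A+BK)x+d)\le U(x).$$

Thus $K$ is stabilizing with gain at most $\theta<\gamma^*$, a contradiction. So there is a first $k$ for which $P_k$ has a unit eigenvector $e$ with eigenvalue at least $\theta^2$.

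Let $T>k$, and write $\bar x_{t+1}=Ax_t+Bu_t+d_t=x_{t+1}-\xi_t$. For $H>0$, choose $d_0=\pm He$ with the sign of $\langle e,Bu_0\rangle$. Then $U_k(\bar x_1)\ge\theta^2H^2$. For $1\le t\le k$, let $d_t$ maximize $U_{k-t}(Ax_t+Bu_t+d)-\theta^2\|d\|^2$. Set $d_t=0$ afterwards. This mismatch is predictable, and whatever the controller does,

$$\|z_t\|^2-\theta^2\|d_t\|^2+U_{k-t}(\bar x_{t+1})\ge U_{k-t+1}(x_t),\qquad1\le t\le k.$$

Let $c=\|P_k\|\ge1$. For $j\le k$,

$$|U_j(x_t)-U_j(\bar x_t)|\le c\big(2\|x_t\|\|\xi_{t-1}\|+\|\xi_{t-1}\|^2\big).$$

Summing over $t$ and using $U_0(x_{k+1})\le\|z_{k+1}\|^2$ gives

$$\theta^2\|d\|^2\le\|z\|^2+c\big(2\|z\|\|\xi\|+\|\xi\|^2\big)\le\big(\|z\|+c\|\xi\|\big)^2.$$

Since $\|d\|\ge H$,

$$\operatorname{dist}(z,\mathcal S)-\gamma'\|d\|\ge(\theta-\gamma')H-c\|\xi\|-\sup_{z'\in\mathcal S}\|z'\|.$$

For large $H$, the right side exceeds $\beta'$ with probability at least $9/10$.

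**Part (b).** Take $\mathcal S=\{z:\sum_{t=1}^Tx_t\le0\}$ and $d_t=D/\sqrt T$. Then

$$\operatorname{dist}(z,\mathcal S)\ge T^{-1/2}\sum_{t=1}^Tx_t=D+T^{-1/2}\sum_t\xi_t.\qquad∎$$

### A.5. Proof of Proposition 8

Let the black box always play zero. Draw $\theta$ uniformly from $\{\pm1\}^N$. Take $d=\epsilon\theta$ and $F=\mathbf 1\{\langle\theta,v\rangle\le0\}$, which is a function of the virtual states. Put $e=w-v$.

The vector $w$ carries at most $N\epsilon^2/2$ nats about $\theta$, and each evaluation adds at most $\ln2$. Hence the mutual information satisfies $I(\theta;e)\le N\epsilon^2/2+q\ln2$.

Let $\mathcal E$ be the event that $\langle\theta,e\rangle\ge\epsilon N/2$ and $\|e\|\le3\epsilon\sqrt N$. It occurs whenever the rule succeeds and $\langle\theta,\xi\rangle\ge-\epsilon N/2$. So

$$\mathbb P(\mathcal E)\ge1/4-e^{-\epsilon^2N/8}\ge1/8.$$

If $\theta$ and $e$ were independent, Hoeffding's inequality would bound the probability of $\mathcal E$ by $e^{-N/72}$. Data processing for relative entropy therefore gives $I(\theta;e)\ge N/576-\ln2$. Since $\epsilon^2\le1/576$, we conclude that $q+1\ge N/1152$. ∎

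## Appendix B. Proofs for Section 4

We keep $\sigma=1$.

### B.1. Proof of Theorem 9

The *natural outputs* are the outputs that (7) would produce with zero input. They can be computed from the measurements by subtracting the response to past inputs. Those up to time $t$ are affine functions of $w\in\mathbb R^N$. Let $\mathcal V_t$ be the span of their coefficient vectors.

These subspaces are nested. Choose an orthonormal basis $o_1,\dots,o_N$ whose first $\dim\mathcal V_t$ vectors span $\mathcal V_t$, for each $t$. The natural outputs up to time $t$ and the coordinates $w^i=\langle o_i,w\rangle$, $i\le\dim\mathcal V_t$, then determine each other.

At time $t$, apply the scalar steps of DSC to the newly available coordinates. Rollouts draw all later coordinates in this basis from $\mu$. The chosen values $v^i$ determine the virtual natural outputs up to time $t$, and hence the virtual measurement $\tilde y_t$ and the black box's action $\tilde u_t$. Apply

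$$u_t=\tilde u_t+g_{\rm mb}(y_0-\tilde y_0,\dots,y_t-\tilde y_t).$$

For the analysis only, continue the scalar steps after the horizon on the coordinates that were never observed. Let $v=\sum_iv^io_i$, and let $\tilde z$ be the black box's trajectory under $v$. The added coordinates do not affect any natural output, so $\tilde z$ has exactly the measurements and actions used online. By linearity, $z-\tilde z$ is the closed-loop response of $g_{\rm mb}$ to $w-v$ from the zero state. Thus $\|z-\tilde z\|\le\gamma\|w-v\|$.

The Gaussian law is invariant under the change of basis, and each scalar step uses fresh draws. So the proof of Theorem 5(a) applies unchanged.

For the same reason, Lemma 12 shows that $Y(w)=\prod_{i=1}^NZ_i$ has standard Gaussian integral at most one for each $\omega$. Apply Lemma 13 to $Y$ in the *original* time coordinates, where $d$ is predictable. Together with (9), this gives (11) for the whole horizon. The basis is orthonormal, so $\|w-v\|\le(1+\eta)\|d\|+\beta$. ∎

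### B.2. Proof of Theorem 10

By admissibility, $\pi_t$ is also the conditional density of $w_t$ given $\omega$ and the earlier disturbances. Let $Z=\prod_{i=1}^NZ_i$. Successive conditioning and Lemma 12 give $\mathbb E[Ze^{-\Lambda}]\le1$. Hence $\ln Z\le\Lambda+\ln(1/\delta)$ with probability at least $1-\delta$. By (9),

$$\|\chi\|^2\le2(1+\eta)\max\{\Lambda,0\}+4\ell/\eta,$$

and the claim follows from $\|w-v\|\le\|\chi\|+1$. ∎

### B.3. Proof of Theorem 11

**Part (a).** The input to the splitting steps is

$$w'=\sqrt{1-\epsilon}\,\xi+\sqrt\epsilon\,(\nu+D),\qquad D=\sqrt{(1-\epsilon)/\epsilon}\;d,\qquad\|D\|\le\sqrt{\epsilon N}.$$

Treating $\nu$ as external randomness, separate from $\omega$, this input is admissible. So Theorem 5(a) applies.

Let $\mathcal F_t$ be generated by $\omega$, all of $\xi$, and $\nu_0,\dots,\nu_{t-1}$. Then $D_t$ is $\mathcal F_t$-measurable. Let $Y(y)$ be the value of $\prod_iZ_i$ on the input $\sqrt{1-\epsilon}\,\xi+\sqrt\epsilon\,y$. At $y=\nu$, this input is standard Gaussian and independent of $\omega$, so $\mathbb EY(\nu)\le1$. Lemma 13 and (9) give, with probability at least $1-\delta$,

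$$\|w'-v\|\le2\sqrt{\epsilon N}+4\sqrt\ell.$$

Put $c=1-\sqrt{1-\epsilon}\le\epsilon$. Then $w-w'=cd+(c\xi-\sqrt\epsilon\,\nu)$. The last vector has independent Gaussian entries of variance at most $3\epsilon/2$. By Gaussian concentration, with probability at least $1-\delta$,

$$\|w-w'\|\le\epsilon^2\sqrt N+\sqrt{3\epsilon/2}\,\big(\sqrt N+\sqrt{2\ln(1/\delta)}\big)\le2\sqrt{\epsilon N}+2\sqrt\ell.$$

Adding the two bounds proves (a).

**Part (b).** Write $T=2k$ and $a=\sqrt\epsilon$, and number the disturbances from $1$ to $2k$. The function $\Theta=2\pi\Phi$ is $\sqrt{2\pi}$-Lipschitz. Define

$$\Psi(v)=\sum_{t=1}^k\cos\big(v_t/a-\Theta(v_{k+t})\big),\qquad F=\mathbf 1\{\Psi(v)\le0\}.$$

In simulation, the phases are independent and uniform modulo $2\pi$, so $V=1/2$.

For $t\le k$, let $\psi_t=\xi_t/a-\Theta(\xi_{k+t})$ modulo $2\pi$, and set $d_t=-\epsilon\sin\psi_t$. Set $d_t=0$ for $t>k$. Each $\psi_t$ is uniform and independent of $\xi_t$. With $e=w-v$, the Lipschitz bound on $\Theta$ gives

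$$\Psi(v)\ge\Psi_0-\sqrt{2\pi k}\,\|e\|,\qquad\Psi_0=\sum_{t=1}^k\cos\big(\psi_t-a\sin\psi_t-e_t/a\big).\tag{12}$$

Let $\mathcal H$ be generated by $w_1,\dots,w_k$ and the rule's random numbers. By causality, $e_1,\dots,e_k$ are $\mathcal H$-measurable. Given $\mathcal H$, the $\psi_t$ are independent, and the law of $\psi_t$ depends only on $w_t$.

Let $\Delta_t$ be the total variation distance of that law from the uniform law. Then $\mathbb E\Delta_t$ is the total variation distance between the joint law of $(\psi_t,w_t)$ and the product of its marginals. Given $\psi_t$, the variable $w_t$ is normal with variance one and mean in $[-\epsilon,\epsilon]$. Hence $\mathbb E\Delta_t\le2\epsilon/\sqrt{2\pi}\le a^2$.

For uniform $\psi$ and constant $c$, we have $\mathbb E\cos(\psi-a\sin\psi-c)=J_1(a)\cos c$. Here $J_1$ is the Bessel function, which satisfies $J_1(a)\ge a/2-a^3/16\ge0.4a$. Therefore

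$$\mathbb E[\Psi_0\mid\mathcal H]\ge J_1(a)\sum_{t=1}^k\cos(e_t/a)-2\sum_{t=1}^k\Delta_t.$$

Markov's inequality gives $\sum_t\Delta_t\le20a^2k$ except with probability $0.05$. Conditional Hoeffding gives $\Psi_0\ge\mathbb E[\Psi_0\mid\mathcal H]-3\sqrt k$ except with probability $e^{-4.5}<0.02$.

Suppose both bounds hold and $\|e\|\le a\sqrt k/10$. Then $\sum_{t\le k}\cos(e_t/a)\ge0.995k$, and (12) yields

$$\Psi(v)\ge(0.398-0.251)\,ak-40a^2k-3\sqrt k>0,$$

because $a\le10^{-3}$ and $a\sqrt k\ge30$. So the probability that $F=1$ and $\|e\|\le a\sqrt k/10$ is at most $0.07$. Since $a\sqrt k/10\ge\sqrt{\epsilon T}/15$, the claim follows. ∎
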